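\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\B}{{\cal B}}
\newcommand{\K}{{\cal K}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Approximating convex bodies by slabs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which centrally symmetric convex bodies $\B\subset\R^d$ can be approximated by a zigzag body: the set of points that belong to at least $\ell$ out of $n$ given slabs. For an ellipsoid $n\sim d$ slabs suffice, a fact that underlies Mendelson's approximation of the covariance ellipsoid.

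We show that if a zigzag body approximates $\B$ within a factor $D$, then a \emph{convex} set of the form $\{v:\sum_j\psi_j(|\inr{z_j,v}|)\le1\}$, where the $\psi_j$ are convex and the $z_j$ are the normals of the same slabs, approximates $\B$ within $CD\log(ed)$. This remains true for weighted votes, and in that generality the logarithm is optimal. Consequently, up to polylogarithmic distortion, the bodies that need only polynomially many slabs are exactly the sections of Musielak--Orlicz balls of polynomial dimension.

The method also gives sharp thresholds. The unit ball of $\ell_1^k(E)$ needs $O(k)$ slabs when $D$ exceeds the $L_1$-distortion of $E$, and $\exp(\Omega(k))$ slabs when $D$ is smaller. For the nuclear norm ball we find the best $D$ up to absolute constants for every $n\ge Cd$; in particular, a constant factor requires $\exp(cd)$ slabs.
\end{abstract}

\section{Introduction}
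High-dimensional convex bodies are seldom close to polytopes with few facets. Even for the Euclidean ball, a constant factor approximation requires $\exp(cd)$ linear constraints. The picture changes if a point has to satisfy only a prescribed number of the constraints. Sets of that kind are natural in statistics, because a vote is insensitive to a few bad constraints, and in \cite{Men} they were used to approximate the covariance ellipsoid of a heavy-tailed random vector. The question we address is how far this phenomenon extends: which convex bodies can be described by a small vote, and how much of the gain is due to giving up convexity?

Throughout, $\B\subset\R^d$ is a centrally symmetric convex body, $\|\cdot\|$ is the norm whose unit ball is $\B$, and $\|\cdot\|_*$ is the dual norm.

\begin{Definition}
A set $\K$ is a \emph{$D$-approximation} of $\B$ if $\B\subset\K\subset D\B$. A \emph{zigzag body} with $n$ slabs is a set
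\begin{equation}\label{eq:zigzag}
\K=\{v\in\R^d: |\inr{z_j,v}|\le\alpha_j \ \text{for at least $\ell$ indices } j\},
\end{equation}
where $z_1,\dots,z_n\in\R^d$, $\alpha_1,\dots,\alpha_n>0$ and $1\le\ell\le n$.
\end{Definition}

Cheang and Barron \cite{CB} discovered that a vote of $cd^2/\eta^2$ halfspaces approximates the Euclidean ball within $1+\eta$. Artstein-Avidan, Friedland and Milman made the dependence on the dimension linear.

\begin{Theorem}[\cite{AFM}]
For $0<\eta<1$, the Euclidean ball in $\R^d$ has a $(1+\eta)$-approximation by a zigzag body with $Cd\eta^{-2}\log(2/\eta)$ slabs.
\end{Theorem}

Mendelson \cite{Men} showed that the slabs for an unknown covariance ellipsoid can be generated from data. He also outlined an argument that removes the logarithm, and introduced a variant in which the slabs are replaced by ellipsoids. In all of these results the body being approximated is an ellipsoid.

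To treat a general body it is convenient to allow more general votes.

\begin{Definition}
A \emph{ridge body} generated by $z_1,\dots,z_n\in\R^d\setminus\{0\}$ is a set
$$
\K=\Big\{v\in\R^d:\sum_{j=1}^n\phi_j(|\inr{z_j,v}|)\le1\Big\},
$$
where each $\phi_j:[0,\infty)\to[0,\infty)$ is nondecreasing and $\phi_j(0)=0$. It is an \emph{Orlicz body} if all the $\phi_j$ are convex.
\end{Definition}

The set \eqref{eq:zigzag} corresponds to $\phi_j=(n-\ell+\frac12)^{-1}{\bf 1}_{(\alpha_j,\infty)}$. Votes with arbitrary positive weights, and with any number of slabs in each direction, are ridge bodies as well. A ridge body need not be convex. A bounded Orlicz body, on the other hand, is linearly equivalent to a central section of the unit ball of a Musielak--Orlicz space of dimension at most $n$.

Our main result is that when the target is convex, the two classes have nearly the same power.

\begin{Theorem}\label{thm:main}
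There is an absolute constant $C$ for which the following holds. If $\B\subset\R^d$ has a $D$-approximation by a ridge body generated by $z_1,\dots,z_n$, then it has a $CD\log(ed)$-approximation by an Orlicz body generated by the same vectors.

The factor $\log(ed)$ is optimal, even when $n\le2d$ and $D$ is an absolute constant.
\end{Theorem}

The loss does not depend on $n$, on the weights, or on the margin by which the vote is decided. An elementary discretization gives a converse, and a link to linear programming.

\begin{Corollary}\label{cor:char}
$(1)$ If $\B$ has a $D$-approximation by an Orlicz body generated by $n$ vectors, then it has a $2D$-approximation by a zigzag body with at most $n(n+1)$ slabs. Hence a sequence of bodies $\B_d\subset\R^d$ has ${\rm polylog}(d)$-approximations by zigzag bodies with ${\rm poly}(d)$ slabs if and only if the corresponding normed spaces embed, with distortion ${\rm polylog}(d)$, in Musielak--Orlicz spaces of dimension ${\rm poly}(d)$.

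$(2)$ If $\B$ has a $D$-approximation by a ridge body generated by $n$ vectors, then it has a $CD\log(ed)$-approximation by a projection of a polytope with at most $Cn\log(en)$ facets.
\end{Corollary}

Thus every small vote that approximates a convex body can be replaced, at a logarithmic cost, by a small linear program with auxiliary variables. For the Euclidean ball such programs are well known \cite{BN}.

\vskip0.4cm
The method behind Theorem \ref{thm:main} also locates the point at which the number of slabs jumps from linear to exponential. For a normed space $E=(\R^m,\|\cdot\|_E)$, let $\lambda(E)$ be the smallest $\lambda$ for which some finite measure $\sigma$ on $S^{m-1}$ satisfies
\begin{equation}\label{eq:lambda}
\lambda^{-1}\|x\|_E\le\int|\inr{z,x}|\,d\sigma(z)\le\|x\|_E\qquad\text{for every }x\in\R^m.
\end{equation}
This is the least distortion of a linear embedding of $E$ in $L_1$. Let $\B_k=\{(x_i)_{i=1}^k:\sum_i\|x_i\|_E\le1\}$ be the unit ball of $\ell_1^k(E)$, that is, the free sum of $k$ copies of the unit ball of $E$.

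\begin{Theorem}\label{thm:sum}
$(1)$ For $0<\eta\le1$, the body $\B_k$ has a $(1+\eta)\lambda(E)$-approximation by a zigzag body with $Ckm/\eta^2$ slabs.

$(2)$ If $1\le D<\lambda(E)$, there is $c=c(E,D)>0$ such that for every $k$, a ridge body that is a $D$-approximation of $\B_k$ requires at least $c\exp(ck)$ generating vectors.
\end{Theorem}

The first part is a combination of Indyk's Cauchy median \cite{Ind} with the VC argument from \cite{Men}. The new statement is the second one: no vote of subexponential size improves on the approximation factor of that random construction. For example, the free sum of $k$ three-dimensional cubes has only $8k$ vertices. It needs $O(k)$ slabs when $D>3/2$ and exponentially many when $D<3/2$.

Next we determine the entire tradeoff for a classical body. The nuclear norm of a matrix is the sum of its singular values.

\begin{Theorem}\label{thm:nuclear}
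There are absolute constants $c,C$ for which the following holds. Let $\B$ be the unit ball of the nuclear norm on $\R^{k\times k}$, let $d=k^2$ and $n\ge Cd$, and set
$$
\Delta=\max\Big\{1,\ \min\Big\{d^{1/4},\sqrt{\frac{d}{\log n}}\Big\}\Big\}.
$$
Then $\B$ has a $C\Delta$-approximation by a zigzag body with at most $n$ slabs. Conversely, if it has a $D$-approximation by a ridge body generated by $n$ vectors, then $D\ge c\Delta$.
\end{Theorem}

In other words, $Cd$ slabs give the factor $d^{1/4}$, and no further progress is possible before $n$ reaches $\exp(\sqrt d)$. From there on the optimal order is attained by polytopes, so voting gives no advantage. The barrier at $d^{1/4}$ survives if one uses the second type of approximating set from \cite{Men}.

\begin{Theorem}\label{thm:ellipsoids}
Let $\B$ be as in Theorem \ref{thm:nuclear}, and let $\K$ be the set of points that belong to at least $\ell$ out of $n$ centred, possibly degenerate, ellipsoids. If $\K$ is a $D$-approximation of $\B$ then $n\ge c\exp(cd^{1/4}/D)$, where $c$ is an absolute constant.
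\end{Theorem}

The closest earlier results we know concern tests that succeed with a fixed advantage. By Nikishin's theorem \cite{Nik}, a Banach space that embeds in $L_0$ embeds in $L_p$ for every $p<1$. Kalton \cite{Kal} proved that $\ell_1(E)$ embeds in $L_0$ only if $E$ embeds in $L_1$. Building on these, Andoni, Krauthgamer and Razenshteyn \cite{AKR} showed that a $d$-dimensional norm that has an $s$-bit sketch with approximation $D$ embeds in $L_1$ with distortion $O(sD\log d)$. They also treated $\ell_1$-sums, and used \cite{Pis} to obtain $sD\gtrsim\sqrt k/\log k$ for the nuclear norm.

A vote, however, may be decided by a single slab. Its advantage is then only $1/n$, and bounds on sketch size give at best polynomial bounds on $n$. Nor does a small vote imply a good embedding in $L_1$, as the cube shows. Orlicz norms are known to describe expectations of order statistics of independent random variables \cite{GLSW}. Theorem \ref{thm:main} concerns a deterministic order statistic of arbitrary linear functionals, and assumes only that it is equivalent to some norm.

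\begin{Remark}
Monotonicity of the $\phi_j$ is essential to our arguments, and we make no claim about networks in which slabs carry weights of both signs. Theorem \ref{thm:main} is an existence statement, and we do not know whether its logarithm is needed if the generating vectors may be changed.
\end{Remark}

We write $c,C,c_1,\dots$ for positive constants that may differ between occurrences; they are absolute unless stated otherwise. The notation $a\lesssim b$ stands for $a\le Cb$, and $a\sim b$ for $a\lesssim b\lesssim a$. The Euclidean norm, including the Hilbert--Schmidt norm of a matrix, is denoted by $|\cdot|$. Section \ref{sec:method} describes the method and Section \ref{sec:proofs} contains the proofs.

\section{The domination method}\label{sec:method}
For real random variables, write $\xi\preceq\zeta$ if $\Pr(|\xi|>t)\le\Pr(|\zeta|>t)$ for every $t>0$. A ridge body sees a random vector only through $n$ of its marginals, and this gives an obstruction to approximation.

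\begin{Lemma}\label{lem:obstruction}
Assume that $\B$ has a $D$-approximation by a ridge body generated by $z_1,\dots,z_n$. Then there are no random vectors $U,V$ such that $\|U\|\le1$ and $\|V\|>D$ almost surely, and $\inr{z_j,V}\preceq\inr{z_j,U}$ for every $j$.
\end{Lemma}

\begin{proof}
Let $F(v)=\sum_j\phi_j(|\inr{z_j,v}|)$ define the ridge body. We would have $F(U)\le1<F(V)$ almost surely. But the $\phi_j$ are nondecreasing, so $\E F(V)\le\E F(U)$.
\end{proof}

The failure of \emph{convex} approximation produces a pair that satisfies a weaker comparison.

\begin{Lemma}\label{lem:duality}
Let $R\ge1$, and assume that $\B$ has no $R$-approximation by an Orlicz body generated by $z_1,\dots,z_n$. Then there are random vectors $X,Y$ with $\|X\|\le1$ and $\|Y\|=R$, for which
\begin{equation}\label{eq:convex-order}
\E(|\inr{z_j,Y}|-s)_+\le\E(|\inr{z_j,X}|-s)_+\qquad\text{for every $j$ and every }s\ge0.
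\end{equation}
\end{Lemma}

\begin{proof}
Set $f_{j,s}(v)=(|\inr{z_j,v}|-s)_+$ and fix a finite set $I$ of pairs $(j,s)$. Let $\mu$ and $\nu$ range over the probability measures on $\B$ and on $R\,\partial\B$, respectively. The vectors $(\int f_{j,s}\,d\nu-\int f_{j,s}\,d\mu)_{(j,s)\in I}$ form a compact convex set.

If that set misses $(-\infty,0]^I$, strict separation gives a nonnegative combination $F$ of the $f_{j,s}$ with $\max_{\B}F<\min_{R\partial\B}F$. After rescaling $F$, the Orlicz body $\{F\le1\}$ contains $\B$ and misses $R\,\partial\B$. Being convex, it is an $R$-approximation, which is a contradiction. Hence every finite subfamily of \eqref{eq:convex-order} is satisfied by some pair $(\mu,\nu)$, and the claim follows from weak compactness.
\end{proof}

To prove Theorem \ref{thm:main} one has to turn the pair from Lemma \ref{lem:duality} into a pair forbidden by Lemma \ref{lem:obstruction}. This must be done in $\R^d$, for all the directions at once. There are two steps.

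\begin{description}
\item{$(a)$} \emph{From integrated tails to tails.} Add independent copies of $X$ with the coefficients $1,\frac12,\dots,\frac1d$, each multiplied by a symmetric random factor. The expected number of terms $|\inr{z,X_i}|/i$ that exceed $s$ is $\sum_i\Pr(|\inr{z,X}|>is)$. This is a Riemann sum for the right-hand side of \eqref{eq:convex-order}, divided by $s$. As a result, the tails of the sum dominate those of $Y$ up to constants. Because $\B$ is convex, the sum belongs to $C\log(ed)\B$.

\item{$(b)$} \emph{Removing the constant in front of the probability.} Lemma \ref{lem:obstruction} tolerates no such constant, since the vote has no margin. In particular, small-ball probabilities have to be compared as well as large deviations. We trade the constant for a dilation by smoothing $Y$ with a copy of the sum from $(a)$, and comparing the result with several copies of that sum.
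\end{description}

For the nuclear norm, step $(a)$ is replaced by a direct construction and no logarithm is lost. For free sums we use a version of $(a)$ in which both vectors pay the same logarithm, so that it cancels.

\section{Proofs}\label{sec:proofs}
We first collect some standard facts. Below, $\theta,\theta_1,\theta_2,\dots$ are uniform on $[-1,1]$, independent of each other and of everything else.

Call a random variable $w$ \emph{unimodal} if it is distributed as $\theta r$ for a random $r\ge0$. When $w$ has a density, this means that the density is even and nonincreasing on $(0,\infty)$. Mixtures and independent sums of unimodal variables are unimodal (see \cite{DJ}). If $w$ is unimodal then $\Pr(|a+w|\le t)$ is a nonincreasing function of $|a|$. Therefore, as observed by Birnbaum \cite{Bir}, for $w$ that is independent of $\xi$ and $\zeta$,
\begin{equation}\label{eq:birnbaum}
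\xi\preceq\zeta\quad\Longrightarrow\quad\xi+w\preceq\zeta+w.
\end{equation}
Also, $\Pr(|w|>t)=\E(1-t/r)_+$. Thus if $|w|\le L$, then for $t>0$ and $0\le s\le L$,
\begin{equation}\label{eq:tail}
\Pr(|w|>t+s)\le(1-s/L)\Pr(|w|>t).
\end{equation}

Let $X_0$ be uniform on $\B$ and let $\|z\|_*=1$. By Brunn's theorem, $w_0=\inr{z,X_0}$ has an even log-concave density $p$, and $p(t)\ge p(0)(1-|t|)^{d-1}$ on $(-1,1)$. Log-concavity of the tail gives $\Pr(|w_0|>t)\le\exp(-2p(0)t)$. Hence $w_0$ is unimodal, and integrating the two inequalities shows that
\begin{equation}\label{eq:floor}
p\le\min\Big\{\frac d2,\frac1{2\E|w_0|}\Big\}.
\end{equation}

Finally, halfspaces and slabs in $\R^d$ form a class ${\cal H}$ of VC dimension at most $Cd$. If $Z_1,\dots,Z_n$ are independent copies of a random vector $Z$, then (see \cite{vW})
\begin{equation}\label{eq:vc}
\E\sup_{H\in{\cal H}}\Big|\frac1n\#\{j:Z_j\in H\}-\Pr(Z\in H)\Big|\le C\sqrt{\frac dn}.
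\end{equation}

\subsection{Approximation by Orlicz bodies}
We begin with step $(b)$.

\begin{Lemma}\label{lem:upgrade}
For every integer $A\ge2$ there is $c(A)>0$ for which the following holds. Let $\|W\|\le1$ and $\|Y\|\ge R$ almost surely. Assume that for every $j$ there is $a_j>0$ such that $w=\inr{z_j,W}$ and $y=\inr{z_j,Y}$ satisfy:
\begin{description}
\item{$(1)$} $w$ is unimodal and has a density bounded by $A/a_j$;
\item{$(2)$} $\Pr(|w|>t)\le Aa_j/t$ for every $t>0$;
\item{$(3)$} $\Pr(|y|>t)\le A\Pr(|w|>t)$ for every $t>0$.
\end{description}
If $\B$ has a $D$-approximation by a ridge body generated by $z_1,\dots,z_n$, then $D\ge c(A)R$.
\end{Lemma}

\begin{proof}
Set
$$
b=\frac1{8A},\qquad\eps=\frac b{4A^2},\qquad M=8A,\qquad T=2AM,\qquad\Lambda=\frac{64A^2T}b.
$$
Let $V=\eps Y+W$, with $Y$ and $W$ independent, and let $U$ be the sum of $M$ independent copies of $W$. Fix $j$ and denote the corresponding marginals by $v$ and $u$. We claim that $v\preceq\Lambda u$. By rescaling $z_j$ we may assume that $a_j=1$.

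First let $0<t\le T$. By $(1)$ and $(2)$, $\Pr(|w|\le b)\le1/4$ and $\Pr(|w|>2A)\le1/2$. Thus $\Pr(b<|w|\le2A)\ge1/4$, and by unimodality the density of $w$ is at least $1/(16A)$ on $[-b,b]$. By $(2)$ and $(3)$, $\Pr(\eps|y|\le b/2)\ge1/2$. Hence
$$
\Pr(|v|\le t)\ge\frac{\min\{t,b/2\}}{16A}\ge\frac{bt}{32AT}=\frac{2At}\Lambda\ge\Pr(\Lambda|u|\le t),
$$
where the last step holds because the density of $u$ is bounded by $A$.

Now let $t>T$. Then $q=\Pr(|w|>t/2)\le1/M$, and by $(3)$, $\Pr(|v|>t)\le(A+1)q$. L\'evy's inequality for the largest of $M$ independent symmetric summands gives
$$
\Pr(\Lambda|u|>t)\ge\Pr(|u|>t/2)\ge\frac12\big(1-(1-q)^M\big)\ge\frac{Mq}4=2Aq.
$$
This proves the claim.

Since $\|U/M\|\le1$ and $\|V\|\ge\eps R-1$, Lemma \ref{lem:obstruction} applied to $U/M$ and $V/(\Lambda M)$ shows that $\eps R-1\le\Lambda MD$. As $D\ge1$, it follows that $R\le(\Lambda M+1)D/\eps$.
\end{proof}

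\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We may assume that $\|z_j\|_*=1$ for every $j$. Suppose that no Orlicz body generated by these vectors is an $R$-approximation of $\B$. It suffices to show that $R\lesssim D\log(ed)$.

Let $X,Y$ be as in Lemma \ref{lem:duality}. Take independent copies $X_1,\dots,X_d$ of $X$ and an independent $X_0$ that is uniform on $\B$, and set
$$
W=X_0+\sum_{i=1}^d\frac{\theta_i}{i}X_i.
$$
Then $\|W\|\le L:=2\log(ed)$. Fix $j$ and put
$$
w=\inr{z_j,W},\qquad w_0=\inr{z_j,X_0},\qquad y=\inr{z_j,Y},\qquad x_i=|\inr{z_j,X_i}|\quad(1\le i\le d).
$$
Let $\mu=\E x_1$, $\mu_0=\E|w_0|$, $a=\mu+\mu_0$ and $\sigma=\max_{1\le i\le d}x_i/i$.

If $s\ge1/d$ then $\Pr(x_1>is)=0$ for $i>d$, because $x_1\le1$. Therefore
\begin{equation}\label{eq:sigma}
\Pr(\sigma\le s)\le\exp\Big(-\sum_{i=1}^\infty\Pr(x_1>is)\Big)\le\exp\Big(-\frac{\E(x_1-s)_+}s\Big)\qquad(s\ge1/d).
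\end{equation}
We now verify the three conditions of Lemma \ref{lem:upgrade}.

\vskip0.2cm
\noindent\emph{The density.} Given $X_1,\dots,X_d$, the variable $w$ is a sum of independent unimodal variables. Its conditional density is at most $1/(2\sigma)$ and also satisfies \eqref{eq:floor}. By \eqref{eq:sigma} and the inequality $\E(x_1-s)_+\ge\mu-s$,
$$
\E\min\{1/\sigma,d\}=\int_0^d\Pr(\sigma<1/r)\,dr\le\int_0^\infty\min\{1,e^{1-\mu r}\}\,dr=\frac2\mu.
$$
Thus $w$ is unimodal, and its density is at most $\min\{1/\mu,1/(2\mu_0)\}\le2/a$.

\vskip0.2cm
\noindent\emph{The upper bound on the tail.} For $t>0$, the probability that $x_i>it$ for some $i$ is at most $\mu/t$. Since $\sum_{i\ge r}i^{-2}\le2/r$ for every $r>0$, the truncated sum $\sum_{i\ge1} i^{-1}\theta_i\inr{z_j,X_i}{\bf 1}_{\{x_i\le it\}}$ has variance at most
$$
\frac13\,\E\Big(x_1^2\sum_{i\ge\max\{1,x_1/t\}}i^{-2}\Big)\le\frac{2t\mu}3.
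$$
By the Markov and Chebyshev inequalities,
$$
\Pr(|w|>t)\le\frac{2\mu_0}t+\frac\mu t+\frac{8\mu}{3t}\le\frac{4a}t.
$$

\noindent\emph{The lower bound on the tail.} We claim that $\Pr(|y|>4t)\le4\Pr(|w|>t)$ for every $t>0$. If $t<1/(2d)$ this is clear, since $\Pr(|w|>t)\ge1/2$ by \eqref{eq:floor}. Otherwise set $s=2t\ge1/d$. By \eqref{eq:convex-order},
$$
\E(x_1-s)_+\ge\E(|y|-s)_+\ge s\Pr(|y|>4t).
$$
On the event $\{\sigma>s\}$, the conditional probability that $|w|\le t$ is at most $t/\sigma\le1/2$. Hence, by \eqref{eq:sigma},
$$
\Pr(|w|>t)\ge\frac12\Big(1-e^{-\Pr(|y|>4t)}\Big)\ge\frac14\Pr(|y|>4t).
$$

Lemma \ref{lem:upgrade} therefore applies to $W/L$ and $Y/(4L)$, with $A=4$ and $a_j=a/L$. It gives $D\gtrsim R/L$, as required. The optimality of the logarithm is proved in Section \ref{sec:log}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:char}]
Let $\K=\{F\le1\}$ be a bounded Orlicz body, where $F(v)=\sum_j\psi_j(|\inr{z_j,v}|)$. We may assume that no $\psi_j$ vanishes identically. By convexity, $\{F\le r\}\subset r\K$ for $r\ge1$.

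For $(1)$, consider the slabs $\{v:\psi_j(|\inr{z_j,v}|)\le l/n\}$ for $1\le j\le n$ and $1\le l\le n+1$. Let $N_j(v)$ be the number of slabs with index $j$ that do not contain $v$, and set $N=\sum_jN_j$. Clearly $N\le nF$. If $N(v)\le n$ then $\psi_j(|\inr{z_j,v}|)\le(N_j(v)+1)/n$ for every $j$, and so $F(v)\le2$. Thus the zigzag body $\{N\le n\}$ lies between $\K$ and $2\K$. The characterization follows from this and Theorem \ref{thm:main}.

For $(2)$, define $t_{j,l}$ by $\psi_j(t_{j,l})=2^{-l}$ for $0\le l\le\lceil\log_2n\rceil$. Let $\tilde\psi_j$ be the piecewise linear interpolant of $\psi_j$ at $0$ and at these points. It is convex, and $\psi_j\le\tilde\psi_j\le2\psi_j+1/n$ on $[0,t_{j,0}]$. The polytope
$$
\Big\{(v,r)\in\R^d\times\R^n:\ |\inr{z_j,v}|\le t_{j,0}\text{ and }\tilde\psi_j(|\inr{z_j,v}|)\le r_j\text{ for all }j,\ \ \sum_jr_j\le3\Big\}
$$
has at most $Cn\log(en)$ facets, and its projection onto $\R^d$ lies between $\K$ and $3\K$. Apply this to the Orlicz body from Theorem \ref{thm:main}.
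\end{proof}

\subsubsection{The logarithm is necessary}\label{sec:log}
Let $m\ge2$, $d=m+1$ and $\B=\{(x,s)\in\R^m\times\R:\|x\|_1\le1,\ |s|\le1\}$. For $1\le j\le m$, let $h_j\in\R^m$ have $i$-th coordinate $m/(j-i)$ for $i\ne j$, and $j$-th coordinate $0$. The classical weak $(1,1)$ inequality for the discrete Hilbert transform states that $|\sum_{i\ne j}x_i/(j-i)|>t$ for at most $C\|x\|_1/t$ integers $j$. Hence there is an absolute constant $\kappa\ge1$ such that
$$
\#\{j:|\inr{h_j,x}|>\kappa\|x\|_1\}\le m/4\qquad\text{for every }x\in\R^m.
$$
It follows that the ridge body
$$
\K=\Big\{(x,s):\frac12\sum_{i=1}^m|x_i|+\frac2m\#\{j:|\inr{h_j,x}+s|>\kappa+1\}\le1\Big\},
$$
which is generated by the $2m$ vectors $(e_i,0)$ and $(h_j,1)$, contains $\B$. If $(x,s)\in\K$ then $\|x\|_1\le2$, and some $j$ satisfies both $|\inr{h_j,x}+s|\le\kappa+1$ and $|\inr{h_j,x}|\le2\kappa$. Thus $\K\subset(3\kappa+1)\B$.

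Now take any Orlicz body that is generated by these vectors and contains $\B$, and let $\psi_j$ be the function attached to $(h_j,1)$. Then $\sum_j\psi_j(|\inr{h_j,e_i}|)\le1$ for every $i$. For each $j$,
$$
\frac1m\sum_{i=1}^m|\inr{h_j,e_i}|=\sum_{i\ne j}\frac1{|j-i|}\ge\log m.
$$
Averaging over $i$ and using Jensen's inequality, $\sum_j\psi_j(\log m)\le1$. The Orlicz body therefore contains the point $(0,\log m)$, whose norm is $\log m$. \qed

\subsection{Approximating free sums}
This section contains the proof of Theorem \ref{thm:sum}. We first show that $\lambda(E)$ is witnessed by a pair of random vectors whose marginals compare exactly. The starting point is a dual criterion for embedding in $L_1$ that goes back to \cite{LP}.

\begin{Lemma}\label{lem:witness}
If $1\le D<\lambda(E)$, there are bounded random vectors $X,Y$ in $E$ such that $\inr{z,Y}\preceq\inr{z,X}$ for every $z$, and $\E\|Y\|_E>D\,\E\|X\|_E$.
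\end{Lemma}

\begin{proof}
Let $S$ be the unit sphere of $E$ and let $\lambda=\lambda(E)$. In $C(S)$, the convex cone of functions $x\mapsto\int|\inr{z,x}|\,d\sigma(z)$ misses the open ball $\{f:1/\lambda<f<1\}$. Hence there is a nonzero signed measure, with Jordan decomposition $\nu-\mu$, that is nonpositive on the cone and nonnegative on the ball. Its infimum over the ball is $\nu(S)/\lambda-\mu(S)$, and therefore $\nu(S)>D\mu(S)$.

Add to $\mu$ a small measure whose support spans $E$, and rescale both measures. We obtain $\mu(S)=1$, $r:=\nu(S)>D$, and some $0<\delta<1$ such that for every functional $z$ of norm one,
\begin{equation}\label{eq:L1-witness}
\int|\inr{z,x}|\,d\mu\ge\int|\inr{z,x}|\,d\nu+2\delta.
\end{equation}

Let $\alpha=\delta/r$ and $T>1$. Under the map $(x,t)\mapsto tx$, let $\Lambda_0$ be the image of $\mu\otimes t^{-2}dt$ on $S\times[\alpha,T/\delta]$, and let $\Lambda_1$ be the image of $\nu\otimes t^{-2}dt$ on $S\times[1,T]$. Fix $z$ of norm one and set $G_i(s)=\Lambda_i(\{x:|\inr{z,x}|>s\})$. Then $G_1(s)=0$ for $s\ge T$, and for every $s>0$,
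$$
G_1(s)\le\min\Big\{r,\frac1s\int|\inr{z,x}|\,d\nu\Big\}.
$$
If $\alpha\le s\le T$, then by \eqref{eq:L1-witness},
$$
G_0(s)=\int\Big(\frac{|\inr{z,x}|}s-\frac\delta T\Big)_+d\mu\ge\frac1s\Big(\int|\inr{z,x}|\,d\nu+\delta\Big).
$$
In particular, if $s<\alpha$ then $G_0(s)\ge G_0(\alpha)\ge\delta/\alpha=r$. Thus $G_1\le G_0$ on $(0,\infty)$. On the other hand,
$$
\int\|x\|_E\,d\Lambda_1=r\log T\qquad\text{and}\qquad\int\|x\|_E\,d\Lambda_0=\log\frac T{\alpha\delta},
$$
and the ratio of the two exceeds $D$ when $T$ is large. To obtain the laws of $X$ and $Y$, divide $\Lambda_0$ and $\Lambda_1$ by the same large constant and place the remaining mass at $0$.
\end{proof}

In $\ell_1^k(E)$, the law of large numbers turns this gap in expectation into a gap that fails only with exponentially small probability. Since the weights of a ridge body are unrestricted, even such rare events have to be removed. That is the purpose of the next lemma.

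\begin{Lemma}\label{lem:rare}
Let $1<\rho\le2$, $L\ge1$ and $0<\delta<1$, and set $\eps=(\rho-1)/(12L)$. Let $U,V$ be random vectors in $\R^d$ that satisfy
$$
\Pr(\|U\|>1)\le\delta,\qquad\Pr(\|V\|\le\rho^3D)\le\delta,\qquad\|V\|\le L.
$$
Assume that whenever $\|z\|_*=1$, the variable $\inr{z,V}$ is unimodal, has a density bounded by $L$, and satisfies $\inr{z,V}\preceq\inr{z,U}$. If $\B$ has a $D$-approximation by a ridge body generated by $n$ vectors, then $(n+1)\sqrt\delta>\eps^2/d$.
\end{Lemma}

\begin{proof}
Suppose that $\delta':=(n+1)\sqrt\delta\le\eps^2/d$, and normalize the generating vectors so that $\|z_j\|_*=1$. Choose $t_j$ with $\Pr(|\inr{z_j,V}|>t_j)=\sqrt\delta$. Let $U'$ be $U$ conditioned on $\|U\|\le1$. Let $V'$ be $V$ conditioned on the event that $\|V\|>\rho^3D$ and $|\inr{z_j,V}|\le t_j$ for all $j$; that event has probability at least $1-\delta'$. Let $X_0$ be uniform on $\B$ and independent of these vectors.

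Fix $j$, denote the corresponding marginals by $u,u',v,v'$, and set $w=\inr{z_j,\eps X_0}$. We claim that for every $t>0$,
\begin{equation}\label{eq:rare}
\Pr(|v'+w|>\rho t)\le\Pr(|u'+w|>t).
\end{equation}

Let $t\le1/(4L)$. By \eqref{eq:floor}, the function $a\mapsto\Pr(|a+w|\le s)$ takes values in $[0,sd/\eps]$. Hence either conditioning changes its expectation by at most $\delta'sd/\eps\le\eps s$. The variable $v+w$ is unimodal and bounded by $2L$, and $\Pr(|v+w|>t)\ge1/2$. By \eqref{eq:tail}, it follows that $\Pr(t<|v+w|\le\rho t)\ge(\rho-1)t/(4L)=3\eps t$. Using \eqref{eq:birnbaum},
\begin{align*}
\Pr(|v'+w|\le\rho t)&\ge\Pr(|v+w|\le\rho t)-2\eps t\ge\Pr(|v+w|\le t)+\eps t\\
&\ge\Pr(|u+w|\le t)+\eps t\ge\Pr(|u'+w|\le t).
\end{align*}

Let $t>1/(4L)$. Then $\rho t>t+3\eps$ and $|w|\le\eps$, so the left-hand side of \eqref{eq:rare} is at most $\Pr(|v'|>t+2\eps)$. This vanishes if $t+2\eps\ge t_j$. Otherwise $q:=\Pr(|v|>t+\eps)\ge\sqrt\delta$. By \eqref{eq:tail}, and since $2\delta'\le\eps/L$,
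$$
\Pr(|v'|>t+2\eps)\le\frac{1-\eps/L}{1-\delta'}\,q\le(1-\delta')q\le q-\delta\le\Pr(|u'|>t+\eps)\le\Pr(|u'+w|>t).
$$
This proves \eqref{eq:rare}.

Finally, $\|U'+\eps X_0\|\le\rho$ and $\|V'+\eps X_0\|>\rho^3D-\eps\ge\rho^2D$. Hence $(U'+\eps X_0)/\rho$ and $(V'+\eps X_0)/\rho^2$ contradict Lemma \ref{lem:obstruction}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sum}]
$(1)$ Let $\sigma$ be as in \eqref{eq:lambda}, and for $v=(v_i)_{i=1}^k$ set $N(v)=\sum_i\int|\inr{z,v_i}|\,d\sigma(z)$. Then $\exp(-N)$ is the characteristic function of a symmetric $1$-stable random vector $Z$ in $\R^{km}$, and
$$
\Pr(|\inr{Z,v}|\le1)=\frac2\pi\arctan\frac1{N(v)}.
$$
Put $\rho=\sqrt{1+\eta}$. The probability above is at least $\frac12+c\eta$ if $N(v)\le1/\rho$, and at most $\frac12-c\eta$ if $N(v)\ge\rho$. By \eqref{eq:vc}, for $n\sim km/\eta^2$ there is a realization of $Z_1,\dots,Z_n$ for which the set $\K$ of points satisfying at least half of the constraints $|\inr{Z_j,v}|\le1$ lies between $\{N\le1/\rho\}$ and $\{N\le\rho\}$. Then $\B_k\subset\rho\K\subset(1+\eta)\lambda(E)\B_k$.

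$(2)$ Here constants may depend on $E$ and $D$. Let $X,Y$ be as in Lemma \ref{lem:witness}, and choose $1<\rho\le2$ and $a>0$ with
$$
\tfrac12\E\|X\|_E<a\qquad\text{and}\qquad\rho^3Da<\tfrac12\E\|Y\|_E.
$$
Take independent copies $X_i$ of $X$ and $Y_i$ of $Y$, and an independent $X_0$ that is uniform on $\B_k$. Set
$$
U=\frac{(\theta_iX_i)_{i=1}^k+X_0}{ak},\qquad V=\frac{(\theta_iY_i)_{i=1}^k+X_0}{ak}.
$$
Each marginal of $U$ or $V$ is a sum of independent unimodal variables. Replacing one summand at a time and using \eqref{eq:birnbaum}, we get $\inr{z,V}\preceq\inr{z,U}$ for every $z$.

By \eqref{eq:floor} and the boundedness of $Y$, the bounds on the density and on $\|V\|$ in Lemma \ref{lem:rare} hold with $L=Ck^2$. Since $\E|\theta_i|=1/2$, Hoeffding's inequality allows one to take $\delta=\exp(-c_1k)$ for all large $k$. The lemma gives $n+1\ge c_2k^{-5}\exp(c_1k/2)$, and the claim follows by adjusting the constants.
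\end{proof}

\begin{Remark}
The example from the introduction uses $\lambda(\ell_\infty^3)=3/2$. If $\xi$ is uniform on $\{-1,1\}^3$ then $\|x\|_\infty\le\E|\inr{\xi,x}|\le\frac32\|x\|_\infty$, so $\lambda\le3/2$. By convexity and symmetry, $\frac12\sum_i|z_i|\le\E|\inr{z,\xi}|$. Integrating this against $\sigma$ from \eqref{eq:lambda} gives $3/(2\lambda)\le1$.
\end{Remark}

\subsection{Approximating the nuclear norm ball by slabs}
From here on $\|\cdot\|$ is the nuclear norm on $\R^{k\times k}$ and $\|\cdot\|_{\rm op}$ is the operator norm. Recall that $|v|\le\|v\|\le\sqrt k|v|$ and $\|v\|\ge|v|^2/\|v\|_{\rm op}$. We may assume that $k$ exceeds a large absolute constant. The lower bounds compare matrices of low rank with matrices whose spectrum is flat, in the spirit of \cite{GL,Pis}.

\begin{proof}[\bf Proof of Theorem \ref{thm:nuclear}]
\emph{The lower bound.} Normalize the generating matrices so that $|z_j|=1$. Let $\xi_1,\xi_2,\zeta_1,\zeta_2$ be independent and uniform on $S^{k-1}$, and set
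$$
W=\tfrac12(\xi_1\otimes\zeta_1+\xi_2\otimes\zeta_2)\in\B.
$$
Fix $z=z_j$. The variable $w=\inr{z,W}$ is distributed as $(\omega_1r_1+\omega_2r_2)/2$. Here $r_i=|z\zeta_i|$, the $\omega_i$ are distributed as a coordinate of $\xi_1$, and all four variables are independent. The density of $\omega_1$ is $c_k(1-s^2)^{(k-3)/2}$ with $c_k\sim\sqrt k$. Thus $\omega_1$ is unimodal, and $\Pr(|\omega_1|>s)\ge c\exp(-Cks^2)$ for $0\le s\le1/2$.

Let $g$ be a standard gaussian vector in $\R^k$ and let $s_1,\dots,s_k$ be the singular values of $z$. For $t>0$,
$$
\Pr(|zg|\le t)\le\sqrt e\,\E e^{-|zg|^2/2t^2}=\sqrt e\prod_l(1+s_l^2/t^2)^{-1/2}\le2t.
$$
The length of $g$ is independent of its direction, and $\Pr(|g|\le\sqrt{2k})\ge1/2$. Hence
\begin{equation}\label{eq:small-ball}
\Pr(\sqrt k\,r_1\le t)\le6t.
\end{equation}
It follows that $\E(1/\max\{r_1,r_2\})\lesssim\sqrt k$, so $w$ is unimodal with density at most $Ck$. Also, $\E w^2\le1/k^2$. This verifies conditions $(1)$ and $(2)$ of Lemma \ref{lem:upgrade} with $a_j=1/k$. Moreover, by symmetry and \eqref{eq:small-ball} at the level $1/12$,
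\begin{equation}\label{eq:rank-one-tail}
\Pr(|w|>t)\ge\frac14\Pr(|\omega_1|>24\sqrt k\,t)\ge c_1\exp(-C_1k^2t^2)\qquad\text{for }0<t\le\frac1{48\sqrt k}.
\end{equation}

Next, let $\Gamma$ be a $k\times k$ matrix of independent random signs and put $\tau=\sqrt{2\log(8n)}$. By Hoeffding's inequality and the standard bound $\E\|\Gamma\|_{\rm op}\lesssim\sqrt k$, the event
$$
{\cal A}=\Big\{\|\Gamma\|_{\rm op}\le C_2\sqrt k\ \text{ and }\ \max_j|\inr{z_j,\Gamma}|\le\tau\Big\}
$$
has probability at least $1/2$. Let $Y$ be $\beta\Gamma$ conditioned on ${\cal A}$, where
$$
\beta=\min\Big\{\frac1{\sqrt{2C_1}\,k},\frac1{48\sqrt k\,\tau}\Big\}.
$$
Then $y=\inr{z_j,Y}$ satisfies $|y|\le1/(48\sqrt k)$, and
$$
\Pr(|y|>t)\le4\exp(-t^2/2\beta^2)\le4\exp(-C_1k^2t^2).
$$
Together with \eqref{eq:rank-one-tail}, this gives condition $(3)$ with an absolute constant $A$. Since $\|Y\|\ge\beta k^{3/2}/C_2$, Lemma \ref{lem:upgrade} shows that $D\gtrsim\min\{\sqrt k,k/\sqrt{\log n}\}$. As $D\ge1$, we have $D\gtrsim\Delta$.

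\vskip0.2cm
\emph{The upper bound.} By part $(1)$ of Theorem \ref{thm:sum}, applied to a single copy of $\ell_2^d$, the Hilbert--Schmidt ball has a $2$-approximation with $Cd$ slabs. That set is a $2\sqrt k$-approximation of $\B$, which settles the case $\log n\le k$.

Let $\log n>k$ and set $\eps^2=\min\{1,(\log n)/(4d)\}$. Let $G$ have independent centred gaussian entries of variance $1/k$, and choose $C_3$ with $\Pr(\|G\|_{\rm op}\le C_3)\ge3/4$. Given $v$ with $\|v\|=1$, take an orthogonal matrix $O$ with $\inr{O,v}=1$, and set
$$
S=\{z:\|z\|_{\rm op}\le C_3,\ \inr{z,v}\ge0\}.
$$
By symmetry, $\Pr(G\in S)\ge3/8$. The density of $G+\eps O$ with respect to the law of $G$ has second moment $\exp(\eps^2d)$. Hence, by the Cauchy--Schwarz inequality,
$$
\Pr(G\in S+\eps O)\ge(3/8)^2\exp(-\eps^2d)\ge n^{-1/4}/8.
$$
Thus, if $Z$ is $G$ conditioned on $\|G\|_{\rm op}\le C_3+1$, then $\Pr(\inr{Z,v}\ge\eps)\ge n^{-1/4}/8$ whenever $\|v\|=1$. This exceeds the right-hand side of \eqref{eq:vc}, because $n>e^k$ and $k$ is large. Therefore there are $z_1,\dots,z_n$ such that for every $v$,
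$$
\eps\|v\|\le\max_j|\inr{z_j,v}|\le(C_3+1)\|v\|.
$$
The intersection of the slabs $\{v:|\inr{z_j,v}|\le C_3+1\}$ is a $(C_3+1)/\eps$-approximation of $\B$, and $1/\eps\le2\Delta$.
\end{proof}

\subsection{Limitations of votes of ellipsoids}
For an unweighted vote it is enough to compare probabilities up to a small additive error, and such a comparison can be made for all ellipsoids at once.

We use the $S$-inequality of Lata{\l}a and Oleszkiewicz \cite{LO}: if a closed symmetric convex set and a slab have the same gaussian measure, then after both are dilated by $\lambda\ge1$ the set has at least the measure of the slab. Let $G$ now be a $k\times k$ matrix of independent standard gaussians. For a nonzero linear map $A$ from $\R^{k\times k}$ to a Euclidean space, set $H(t)=\Pr(|AG|\le t)$ and define $m$ by $H(m)=1/4$. A slab of measure $1/4$ has half-width between $0.3$ and $1/3$, so the $S$-inequality gives
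\begin{equation}\label{eq:S}
H(3t)\ge2H(t)\quad(t\le m),\qquad H(\lambda m)\ge1-\exp(-\lambda^2/25)\quad(\lambda\ge1).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:ellipsoids}]
Let $r=\lfloor c_0\sqrt k/D\rfloor$ for a small absolute constant $c_0$. We may assume that $r\ge1$. Let $g_i,h_i$ be independent standard gaussian vectors in $\R^k$, put $s=4rk$, and set
$$
U=\frac1{2rk}\sum_{i=1}^rg_i\otimes h_i,\qquad V=\frac G{3s}.
$$
Observe that $\|U\|\le(4rk)^{-1}\sum_i(|g_i|^2+|h_i|^2)$. Also, $\|G\|\ge|G|^2/\|G\|_{\rm op}\ge ck^{3/2}$ with probability at least $1-Ce^{-ck}$. Thus, if $c_0$ is small enough, there is $\delta=Ce^{-cr}$ for which
$$
\Pr(\|U\|>1)\le\delta\qquad\text{and}\qquad\Pr(\|V\|\le D)\le\delta.
$$
We claim that, after adjusting the constants in $\delta$, every linear map $A$ satisfies
\begin{equation}\label{eq:ell-dom}
\Pr(|AU|\le1)\le\Pr(|AV|\le1)+\delta.
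\end{equation}

We may assume that $A\ne0$. If the matrix $z$ has singular values $s_1,\dots,s_k$, then
$$
\E\cos\inr{z,U}=\prod_l\Big(1+\frac{s_l^2}{4r^2k^2}\Big)^{-r/2}\le\Big(1+\frac{|z|^2}{4r^2k^2}\Big)^{-r/2}=\E\cos\inr{z,\frac{\chi G}{2rk}},
$$
where $\chi^2$ is an independent chi-square variable with $r$ degrees of freedom. Average this over $z=A^*\gamma$, with $\gamma$ a standard gaussian vector. Since $\Pr(\chi^2<r/2)\le e^{-cr}$, we get
$$
\Pr(|AU|\le1)\le\sqrt e\,\E e^{-|AU|^2/2}\le Q+2e^{-cr},\qquad\text{where }Q=\sqrt e\,\E\exp(-r|AG|^2/s^2).
$$
Note that $\Pr(|AV|\le1)=H(3s)$. There are three cases, and \eqref{eq:S} is used in each.
\begin{description}
\item{$\bullet$} If $s\le m$ then $Q\le2H(s)+2e^{-r}\le H(3s)+2e^{-r}$.
\item{$\bullet$} If $m<s\le m\sqrt r/2$ then $Q\le\sqrt e\,(1/4+e^{-4})\le1/2\le H(3s)$.
\item{$\bullet$} If $s>m\sqrt r/2$ then $H(3s)\ge1-e^{-r/12}$.
\end{description}
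In every case \eqref{eq:ell-dom} follows.

Finally, write the ellipsoids as $\{v:|A_jv|\le1\}$, and let $N(v)$ be the number of them that contain $v$. Then $N\ge\ell$ on $\B$ and $N\le\ell-1$ outside $D\B$. By \eqref{eq:ell-dom},
$$
\ell-n\delta\le\E N(U)\le\E N(V)+n\delta\le\ell-1+2n\delta.
$$
Hence $n\ge1/(3\delta)\ge c\exp(c\sqrt k/D)$.
\end{proof}

\end{document}
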